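\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\Sp{{\mathbb S}}
\def\mcb{{\mathcal B}}
\def\mch{{\mathcal H}}
\def\mck{{\mathcal K}}
\def\mcn{{\mathcal N}}
\def\mco{{\mathcal O}}
\def\mcs{{\mathcal S}}
\def\mcu{{\mathcal U}}
\def\eps{\epsilon}
\def\la{\lambda}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Robust learning of invisible singularities]{Robust learning of invisible singularities by infinitely wide convolutional networks on image manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze supervised training for limited angle tomography in the infinite-width (kernel) regime. A convolutional ReLU network with band-limited first layer is trained by gradient flow on noise-free samples from a compact, nondegenerate, finite-dimensional family of images with edges. For any angular range and a sufficiently large fixed band limit, we determine the worst-case error under small input noise, up to constant factors, for every training set, training time and test image in the family. The constants depend only on the family, the angular range and the architecture. In particular, the network recovers the invisible edges, and it stays robust without regularization or early stopping. The corresponding statement for fully connected networks is false.
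\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec-intro}
Fix $\delta\in(0,\pi/2)$, and let $\mcs_\delta$ be the arc of unit vectors $v=(\cos\theta,\sin\theta)$ with $|\theta|\le\delta$. In limited angle tomography, one seeks a function $f$ supported in the unit disk $\mcb\subset\R^2$ from the line integrals
\[
R_\delta f(p,v)=\int_\R f(pv+sv^\perp)\,ds,\qquad p\in\R,\ v\in\mcs_\delta .
\]
These data amount to the Fourier transform of $f$ on the double cone $\mck_\delta=\R\mcs_\delta$. They determine $f$, but the inversion is exponentially ill-conditioned \cite{Dav,Nat}. Edges whose normals lie outside $\mck_\delta$ are invisible in the sense of Quinto \cite{Qui}. Filtered back-projection (FBP) loses them and adds streaks \cite{FQ}.

Trained convolutional networks often restore these edges and remove the streaks \cite{BKL,BGR}. The experimental evidence on their robustness is mixed \cite{ARP,GMM,Hua}. Wang and Zhong \cite{WZ} proved that, under an a priori condition on $f$, the data control $\hat f$ in a cone slightly wider than $\mck_\delta$. They proposed that a network trained on a low-dimensional manifold of images inherits such stability. They also introduced a tractable model of training: a wide convolutional network with band-limited random filters, evolving by gradient flow. They gave a positivity condition for its training loss to tend to zero, and recommended early stopping. Whether the trained network is accurate on new images, and whether it is robust, remained open.

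We answer both questions for that model and for its deep versions. Let $\{f_z\}$ be a compact, nondegenerate, $m$-dimensional family of piecewise smooth images with jumps. The network sees $Pf_z$, the part of the FBP image below a fixed, sufficiently large band limit. A noise-free training set is a finite measure $\nu$ on the parameter space, and $\mcn_t$ is the infinitely wide network at time $t$. Define
\begin{equation}\label{eq-r}
r_t(z)=\min\Big\{1,\ \inf\big\{r>0:\ t\,r^\beta\,\nu(D(z,r))\ge1\big\}\Big\},
\end{equation}
and $r_\infty(z)=\min\{1,\dist(z,\supp\nu)\}$. Here $D(z,r)$ is a ball in the parameter space, $\beta=5$ if the last layer is trained, and $\beta=3$ if all layers are trained. Theorem \ref{thm-main} states that for small $\eps\ge0$,
\begin{equation}\label{eq-law}
\sup_{\|\eta\|\le\eps}\|\mcn_t(Pf_z+\eta)-f_z\|_{L^2}^2\ \asymp\ \eps+r_t(z),
\end{equation}
with constants independent of $\nu$, $z$, $\eps$ and $t\in(0,\infty]$. The left side involves the whole Fourier space. For $n$ random samples from a regular distribution and $t\geq 1$, its expectation is of order $\eps+n^{-1/m}+t^{-1/(m+\beta)}$. A pointwise version shows that every edge, visible or not, is located to within $O(\eps+r_t(z))$. Moreover, near the data the networks are uniformly Lipschitz into $H^{-a}$ for each $a>1/2$, see Theorem \ref{thm-rob}.

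The closest earlier results concern the existence of a stable reconstruction. Alberti, Arroyo and Santacesaria \cite{AAS} proved H\"older and Lipschitz stability on manifolds from finitely many measurements. Lerma Pineda and Petersen \cite{LP} constructed noise-robust networks on manifolds and showed that they can be learned from perturbed samples; they studied gradient-based training numerically. The convergence results of \cite{BFQ} are for unsupervised networks. For kernel regression with noisy scalar labels, robustness requires regularization such as early stopping \cite{Hou}. We know of no earlier robustness estimate for a gradient-trained reconstruction of edges that is uniform in the training set and the training time.

The usual bounds through the norm of the reproducing kernel Hilbert space cannot give \eqref{eq-law}, because this norm diverges as the network learns a jump. We show instead that translation symmetry makes training local: the output at frequency $\la$ is governed by a neighborhood of size $1/\la$ in the input space, however the samples are placed. The decoupling of output frequencies already appears in \cite{WZ}. Localization of kernel interpolation is known for quasi-uniform nodes, at the scale of their spacing \cite{HNW}. Our proof adapts the commutator arguments of Combes--Thomas \cite{CT} and Beals \cite{Bea}.

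The constants depend on the family, on $\delta$ and on the architecture, including the band limit, and we do not estimate them. The finite U-Net in the experiments of \cite{WZ} is not covered. Section \ref{sec-set} describes the setting, Section \ref{sec-loc} proves the locality, and Section \ref{sec-stab} contains the main theorems.

%%%%%%%%%%%%%%%%%%%
\section{The data set and the neural network}\label{sec-set}
We use the periodic model of \cite[Section 4.4]{WZ}. Functions supported in $\mcb$ are regarded as functions on $\T^2=(\R/2\pi\mathbb Z)^2$, with normalized measure $dx$. We write $\|\cdot\|$ for the $L^2(\T^2)$ norm and $\tau_yf=f(\cdot+y)$.

\subsection{Data set}
Let $Z$ be a Riemannian manifold of dimension $m\ge1$, and let $Z_0\subset Z$ be compact. Training and test images come from $\{f_z:z\in Z_0\}$. The real functions $f_z$, $z\in Z$, are always assumed to satisfy two conditions.
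\begin{enumerate}
\item[(D1)] Near each point of $Z$,
\[
f_z(x)=\sum_{j=1}^J a_j(z,x)\,1_{\Omega_j(z)}(x),\qquad \Omega_j(z)=\varphi_j(z,\Omega_j)\Subset\mcb ,
\]
where $a_j,\varphi_j$ are smooth, $\varphi_j(z,\cdot)$ is a diffeomorphism of $\R^2$, and $\Omega_j$ is a bounded Lipschitz domain. These local representations define the same edge set $\Sigma_z=\bigcup_j\partial\Omega_j(z)$.
\item[(D2)] The map $z\mapsto f_z$ into distributions is injective and has injective differential. Each $f_z$ has mass one and centroid zero.
\end{enumerate}
For lower bounds only, we also need the images to have a jump.
\begin{enumerate}
\item[(D3)] There is $c>0$ with $\sup_{|y|\le h}\|\tau_yf_z-f_z\|^2\ge ch$ for $z\in Z_0$, $0<h\le1$.
\end{enumerate}
The mass and centroid conditions only normalize images of positive mass. Our networks commute with translations and positive scalars, so a training image $a\tau_yf_z$, $a>0$, acts exactly as $f_z$ with weight $a^2$.

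For an example modeled on the data of \cite{BGR,WZ}, take the normalized sums $\sum_{j=1}^Ja_j1_{E_j}$. Here $E_j\Subset\mcb$ are distinct ellipses, which may overlap, and $a_j$ is affine and positive on $\overline{E_j}$. The unordered configurations form a manifold of dimension $8J-3$. Distinct boundaries meet in finitely many points, so the jumps of the sum determine the $E_j$ and $a_j$. A first variation of the sum is $\sum_j(\dot a_j1_{E_j}+a_jv_j\,ds_{\partial E_j})$, with $v_j$ the normal velocity. If it vanishes, then all $v_j=0$, so the ellipses do not move, and then all $\dot a_j=0$. Translating across an arc that belongs to only one boundary gives (D3) on compact sets.

\subsection{The neural network}
Fix a band limit $B\ge1$, and put $\Lambda=\{\xi\in\mathbb Z^2\cap\mck_\delta:|\xi|\le B\}$. Let $V$ be the space of real trigonometric polynomials with frequencies in $\Lambda$, and $P$ the orthogonal projection onto $V$. By the Fourier slice theorem, $R_\delta f$ determines $Pf$. An error of size $\eps$ in $L^2(-1,1)$ in each projection changes $Pf$ by some $\eta\in V$ with $\|\eta\|\le C\eps$. We measure the noise by $\|\eta\|$.

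The network of \cite{WZ} is
\begin{equation}\label{eq-net}
\mcn u=\frac1{\sqrt W}\sum_{i=1}^W a_i\,\sigma(K_i*u),\qquad \sigma(y)=\max(0,y)+\alpha\min(0,y),
\end{equation}
with $0\le\alpha<1$. The filters $K_i$ are independent Gaussian white noises truncated to $|\xi|\le B$, so they see only the part $Pf$ of the FBP image. Given a finite measure $\nu$ on $Z_0$, the weights $a_i$ start at zero and follow the gradient flow of
\[
\frac12\int_{Z_0}\|\mcn Pf_z-f_z\|^2\,d\nu(z).
\]
The network has the form $\mcn_tu(x)=F_t(\tau_xu)$, where $F_0=0$ and
\begin{equation}\label{eq-flow}
\partial_tF_t(u)=-\int_{Z_0}\int_{\T^2}k(u,\tau_xPf_z)\big(F_t(\tau_xPf_z)-f_z(x)\big)\,dx\,d\nu(z).
\end{equation}
At width $W$, the kernel is $k_W(u,v)=W^{-1}\sum_i\sigma(K_i*u(0))\,\sigma(K_i*v(0))$. With the variance of the filters normalized, its limit as $W\to\infty$ is
\begin{equation}\label{eq-k}
k(u,v)=\|u\|\|v\|\,\kappa\Big(\frac{\langle u,v\rangle}{\|u\|\|v\|}\Big),\qquad
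\kappa(\rho)=\rho+c_\alpha\big(\sqrt{1-\rho^2}-\rho\arccos\rho\big),
\end{equation}
where $c_\alpha=(1-\alpha)^2/(\pi(1+\alpha^2))\in(0,1/\pi]$.

We also allow $L\ge1$ hidden layers, the later ones being $1\times1$ convolutions. Put $\kappa_0(\rho)=\tilde\kappa_0(\rho)=\rho$ and
\[
\kappa_l=\kappa\circ\kappa_{l-1},\qquad \tilde\kappa_l=\kappa_l+\tilde\kappa_{l-1}\cdot(\kappa'\circ\kappa_{l-1}).
\]
At infinite width and with zero initial output, $\kappa$ in the formula for $k$ is replaced by $\kappa_L$ when the last layer is trained, and by the neural tangent kernel $\tilde\kappa_L$ when all layers are trained \cite{JGH,BB}. We set $\beta=5$ in the first case and $\beta=3$ in the second.

From now on, \emph{$\mcn_t$ is defined by \eqref{eq-flow} with one of these limiting kernels}. Constants $c,C$ may depend on the family, $Z_0$, $\delta$, $B$, $L$ and $\alpha$. They never depend on $\nu$ or $t$.

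\subsection{Reduction to the sphere}
Let $\Sp^d$ be the unit sphere of $V$, on which $\T^2$ acts by isometries. Since $F_t$ is positively homogeneous, it suffices to study it there. Put
\[
b(z)=\|Pf_z\|\ge c,\qquad \iota(x,z)=\tau_xPf_z/b(z)\in\Sp^d .
\]
Fix an open set $Z_1$ with $Z_0\subset Z_1\Subset Z$. The next lemma is a compactness statement of the kind used in \cite{AAS}.

\begin{lemma}\label{lm-emb}
There is $B_0$ such that $\iota$ is an injective immersion on $\T^2\times\overline{Z_1}$ for all $B\ge B_0$.
\end{lemma}
\begin{proof}
Let $h$ be a distribution on $\T^2$ supported in two unit disks, with $\hat h=0$ on $\mathbb Z^2\cap\mck_\delta$. For each $\xi_2$, the coefficient $\int he^{-i\xi_2x_2}dx_2$ is a trigonometric polynomial in $x_1$. It vanishes on an interval, because $4<2\pi$. Hence $h=0$.

If $\tau_xf_z$ and $\tau_{x'}f_{z'}$ have the same coefficients in $\mck_\delta$, they are therefore equal. A unit disk meets at most one periodic copy of another. So $f_z(\cdot+y)=f_{z'}$ in $\R^2$ for a lift $y$ of $x-x'$. The centroids give $y=0$, and (D2) gives $z=z'$. Similarly, if $y\cdot\nabla f_z+\partial_vf_z$ has no coefficients in $\mck_\delta$, then it vanishes. Its first moments give $y=0$, and then $v=0$.

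By compactness of the unit tangent bundle, $(x,z)\mapsto P\tau_xf_z$ is an immersion on $\T^2\times\overline{Z_1}$ for some $B$. It then separates all sufficiently close pairs of distinct points. The remaining pairs form a compact set, so they are all separated once $B$ is larger. Finally, the image lies in an affine hyperplane $\hat u(0)=\mathrm{const}>0$, which normalization maps diffeomorphically onto a hemisphere.
\end{proof}

\emph{We assume $B\ge B_0$ in the rest of the paper.} The set $\iota(\T^2\times Z_1)$ is an invariant submanifold of the hemisphere $\{\hat u(0)>0\}$. Let $\mco$ be a small invariant open neighborhood of $\iota(\T^2\times Z_0)$ in this hemisphere. The nearest point projection defines smooth maps $\mathbf x:\mco\to\T^2$ and $\mathbf z:\mco\to Z_1$ with
\[
(\mathbf x,\mathbf z)(\iota(x,z))=(x,z),\qquad \mathbf x(\tau_yu)=\mathbf x(u)+y,\qquad \mathbf z(\tau_yu)=\mathbf z(u).
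\]
In particular, the orbits in $\mco$ are embedded tori. Choose an invariant $\chi\in C_c^\infty(\mco)$ equal to one near $\iota(\T^2\times Z_0)$, and let $\mcu=\supp\chi$. Define
\[
F^*(\pm u)=\chi(u)\,f_{\mathbf z(u)}(\mathbf x(u))/b(\mathbf z(u)),\qquad u\in\mco,
\]
and $F^*=0$ elsewhere. Let $\mu$ be the image of $b(z)^2dx\,d\nu(z)$ under $\iota$. This measure is $\T^2$-invariant, and \eqref{eq-flow} becomes
\begin{equation}\label{eq-flow2}
\partial_tF_t=-\int_{\Sp^d}k(\cdot,v)\,(F_t-F^*)(v)\,d\mu(v).
\end{equation}

The \emph{spectrum} of a function or distribution $G$ on $\Sp^d$ is the set of $\zeta\in\mathbb Z^2$ for which $\int G(\tau_x\cdot)e^{-i\zeta\cdot x}dx\ne0$. Fourier multipliers on $\T^2$ act on $G$ along each orbit $x\mapsto G(\tau_xu)$. Let $1=\sum_\la\psi_\la$, $\la=1,2,4,\dots$, be a smooth Littlewood--Paley partition, with $\psi_1$ supported in $|\zeta|\le 2$ and $\psi_\la=\psi(\cdot/\la)$ supported in $\la/2\le|\zeta|\le2\la$ for $\la\ge2$. We write $\Delta_\la$ for the multipliers and $F^*_\la=\Delta_\la F^*$.

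For $u\in\mcu$, put
\[
\varrho(u)=\dist(\mathbf x(u),\Sigma_{\mathbf z(u)}),\qquad \omega_\la(u)=(1+\la\varrho(u))^{-2}.
\]
By (D1), $\varrho$ is Lipschitz on $\mcu$, and the $h$-neighborhood of $\Sigma_z$ has area $O(h)$. Hence, for $u,u_0\in\mcu$,
\begin{equation}\label{eq-om}
\omega_\la(u)\le C(1+\la\|u-u_0\|)^2\omega_\la(u_0),\qquad \int_{\T^2}\omega_\la(\tau_xu)^2dx\le C\la^{-1}.
\end{equation}
Given $u_0$ and $\la$, we use the polynomial weight
\[
w(u)=1+2\la^2\big(1-\langle u,u_0\rangle^2\big)\ \asymp\ 1+\la^2\min_\pm\|u\pm u_0\|^2 .
\]

\begin{lemma}\label{lm-tar}
For $u_0\in\mcu$ and $j\ge0$, we have $|\nabla^jF_\la^*|\le C_j\la^j\omega_\la(u_0)\,w$ on $\Sp^d$.
\end{lemma}
\begin{proof}
On $\mco$ we have $F_\la^*=\chi\,(\Delta_\la f_{\mathbf z})(\mathbf x)/b(\mathbf z)$. By evenness and \eqref{eq-om}, it is enough to show that
\[
|\nabla_{x,z}^j\Delta_\la f_z(x)|\le C_j\la^j(1+\la\dist(x,\Sigma_z))^{-2},\qquad z\in\overline{Z_1}.
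\]
This is clear for $\la=1$. For $\la\ge2$ we prove it on $\R^2$, with any power in place of $2$, and then sum over periodic copies. Let $\check\psi_\la$ be the convolution kernel. Pull a term of (D1) back to the fixed domain, differentiate, and change variables again. We obtain a sum of integrals
\[
\int_{\Omega_l(z)}(\partial^\gamma\check\psi_\la)(x-y)\,a_\gamma(z,y)\,dy,\qquad|\gamma|\le j,
\]
with $a_\gamma$ smooth and compactly supported in $y$. If $x\notin\Omega_l(z)$, the bound follows from the decay of $\check\psi$. If $x\in\Omega_l(z)$, write the domain as $\R^2$ minus its complement. The complement is handled in the same way. The integral over $\R^2$ is $O(\la^{-\infty})$, because $\psi$ vanishes near zero.
\end{proof}

%%%%%%%%%%%%%%%%%%%
\section{The locality of training}\label{sec-loc}
Let $\mch$ be the complexified reproducing kernel Hilbert space of $k$ on $\Sp^d$, and put
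\[
s=(d+\beta-2)/2 .
\]
The identification of $\mch$ with a Sobolev space is known, see Bietti and Bach \cite{BB}. We also need its inner product to be pseudodifferential. Let $\Pi_\pm$ be the projections onto even and odd functions.

\begin{lemma}\label{lm-rkhs}
Up to equivalent norms, $\mch=H^s(\Sp^d)$ if $L\ge2$. If $L=1$, then $\mch$ is the orthogonal sum of $\Pi_+H^s(\Sp^d)$ and the linear functions. On $H^s$, respectively $\Pi_+H^s$,
\[
\langle F,G\rangle_\mch=(AF,G)_{L^2(\Sp^d)},\qquad A=A_+\Pi_++A_-\Pi_-,
\]
where $A_\pm$ are rotation invariant pseudodifferential operators of order $2s$.
\end{lemma}
\begin{proof}
Write $\kappa_l(\cos\theta)=\cos\theta_l$. We have
\[
\kappa(\cos\theta)=\cos\theta+c_\alpha(\sin\theta-\theta\cos\theta),\qquad\kappa'(\cos\theta)=1-c_\alpha\theta .
\]
Thus $\kappa$ is strictly increasing with $\kappa(-1)>-1$. For $l\ge1$, the map $\theta\mapsto\theta_l$ is analytic from $[0,\pi]$ into $[0,\pi)$, and $\theta_l=\theta-lc_\alpha\theta^2/3+O(\theta^3)$. Also,
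\[
\tilde\kappa_L(\cos\theta)=\sum_{l=0}^L\cos\theta_l\prod_{i=l}^{L-1}(1-c_\alpha\theta_i).
\]
So both kernels are analytic functions of the geodesic distance $\theta\in[0,\pi]$. In their expansions in $\theta$ at $0$ and in $\pi-\theta$ at $\pi$, the first odd power is $\beta-2$. Its two coefficients are
\[
(b_1,b_2)=\tfrac13c_\alpha\,(L,\gamma)\quad\text{for }\kappa_L,\qquad (b_1,b_2)=-c_\alpha\big(\tfrac12L(L+1),\gamma\big)\quad\text{for }\tilde\kappa_L,
\]
where $\gamma=\prod_{i=1}^{L-1}(1-c_\alpha\theta_i(\pi))\in(0,1]$.

The integral operator of $k$ on $L^2(\Sp^d)$ is therefore
\[
T=(T_1+T_2)\Pi_++(T_1-T_2)\Pi_- ,
\]
where the kernel of $T_i$ is smooth off the diagonal and has a polyhomogeneous expansion there with leading singularity $b_i\theta^{\beta-2}$. Such a $T_i$ is a classical pseudodifferential operator of order $-2s$ \cite[Chapter 7, Section 2]{Tay}. Its principal symbol is $c_{d,\beta}b_i|\xi|^{-2s}$, and $c_{d,\beta}\ne0$ because $\beta-2$ is odd. Hence $T_1+T_2$ is elliptic, and so is $T_1-T_2$ if $L\ge2$.

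We have $\kappa(0)>0$, $\kappa'(0)>0$ and $\kappa''=c_\alpha(1-\rho^2)^{-1/2}$. So for $L=1$ the Taylor coefficients of the kernel in $\rho$ are positive in degree one and in even degrees, and vanish otherwise. For $L\ge2$ they are all positive. The kernel $\langle u,v\rangle^\ell$ is positive semidefinite and has a positive eigenvalue on the harmonics of degree $\ell$. Thus $T$ is positive on all even harmonics, and on all odd ones if $L\ge2$. Take $A_\pm$ to be the generalized inverses of the elliptic operators $T_1\pm T_2$, with $A_-=0$ if $L=1$. Mercer's theorem gives the result.
\end{proof}

Next we record what is gained from oscillation along the orbits. Put $I_\la=\{\zeta:\la/10\le1+|\zeta|\le10\la\}$.

\begin{lemma}\label{lm-ber}
Let $G\in H^s(\Sp^d)$ have spectrum in $I_\la$. Then $G\in C^1(\mco)$, and for $j\ge0$ and $u\in\mcu$,
\begin{align}
\|G\|_{H^{s-j}}&\le C_j\la^{-j}\|G\|_{H^s},\label{eq-b1}\\
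\Big(\int_{\T^2}|G(\tau_xu)|^2dx\Big)^{1/2}&\le C\la^{-\beta/2}\|G\|_{H^s},\label{eq-b2}\\
|G(u)|+\la^{-1}|\nabla G(u)|&\le C\la^{1-\beta/2}\|G\|_{H^s}.\label{eq-b3}
\end{align}
\end{lemma}
\begin{proof}
Polynomials of degree $\ell$ on $V$ have spectrum in $|\zeta|\le B\ell$. So $G$ is orthogonal to the harmonics with $1+B\ell<\la/10$, which gives \eqref{eq-b1}.

Truncating the expansion in harmonics does not enlarge the spectrum, so for the rest we may assume that $G$ is smooth. The orbits in $\mcu$ form a compact family of embedded tori, and $s-(d-2)/2=\beta/2>1$. By the trace theorem, $G(\tau_xu)$ is bounded in $H^{\beta/2}(\T^2)$ by $C\|G\|_{H^s}$. For a unit tangent vector $e$ at $u$, the derivative
\[
\partial_e[G(\tau_xu)]=\langle\nabla G(\tau_xu),\tau_xe\rangle
\]
obeys the same bound in $H^{\beta/2-1}(\T^2)$. Both functions of $x$ have frequencies in $I_\la$. This gives \eqref{eq-b2}. Since $I_\la$ has $O(\la^2)$ points, the Cauchy--Schwarz inequality gives \eqref{eq-b3}.
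\end{proof}

Define $SG=\int k(\cdot,v)G(v)\,d\mu(v)$. This is a bounded nonnegative operator on $\mch$. It commutes with the action of $\T^2$, and $\|S^{1/2}G\|_\mch=\|G\|_{L^2(\mu)}$. For $t=\infty$, we let $e^{-tS}$ denote its strong limit, the projection onto $\ker S$. The following theorem is the core of the paper. It bounds the residual at $u_0$ even if the target grows polynomially, on the scale $1/\la$, away from $\pm u_0$.

\begin{theorem}\label{thm-loc}
Let $N\ge0$ be an integer and $u_0\in\mcu$. Let $G$ be a smooth even function with spectrum in $\supp\psi_\la$ such that $|\nabla^jG|\le\la^jw^N$ for $0\le j\le\lceil s\rceil$. Then for $0<t\le\infty$, the function $E=e^{-tS}G$ satisfies
\[
|E(u_0)|+\la^{-1}|\nabla E(u_0)|\le C_N,\qquad
\int_{\|u-u_0\|\le1/\la}|E|^2d\mu\le C_N\frac{\la^{\beta-2}}t .
\]
The constant is the same for all finite $\T^2$-invariant measures $\mu$ and all $t,\la,u_0$.
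\end{theorem}
\begin{proof}
By Lemma \ref{lm-ber}, the estimates pass to the limit $t\to\infty$. So let $t<\infty$, and put $N'=N+d$. If $\la<80BN'$, then $\|G\|_\mch\le C$. The claim then follows from \eqref{eq-b3}, $\|e^{-tS}\|\le1$ and $\|S^{1/2}e^{-tS}\|\le t^{-1/2}$.

Assume now that $\la\ge80BN'$. If $L=1$, the linear part of $k$ annihilates every function with spectrum in $|\zeta|>B$, since $\mu$ is invariant. In that case we drop this part of $k$, and all Sobolev spaces below consist of even functions.

\emph{Step 1: the resolvent.} Define $M:H^s\to H^{-s}$ by $(MF,F')=\int F\overline{F'}d\mu$. By Lemma \ref{lm-rkhs}, $S=A^{-1}M$. For $p\ne0$ with $|\arg p|\le3\pi/4$, put
\[
Q_p=(pA+M)^{-1}=(p+S)^{-1}A^{-1}.
\]
The spectral theorem gives
\begin{equation}\label{eq-res}
|p|\,\|Q_pg\|_{H^s}+|p|^{1/2}\|Q_pg\|_{L^2(\mu)}\le C\|g\|_{H^{-s}},
\end{equation}
with $C$ independent of $\mu$. Let $\tilde\Delta$ be a multiplier with smooth symbol $\tilde\psi(\zeta/\la)$, equal to one on $\supp\psi_\la$ and supported in $\la/4\le|\zeta|\le4\la$. Then $E=UG$, where
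\begin{equation}\label{eq-U}
U=e^{-tS}\tilde\Delta=\frac1{2\pi i}\int_\Gamma e^{tp}\,Q_pA\tilde\Delta\,dp .
\end{equation}
The contour $\Gamma$ consists of the rays $\arg p=\pm3\pi/4$, $|p|\ge1/t$, joined by the arc $|p|=1/t$, $|\arg p|\le3\pi/4$.

\emph{Step 2: commutators.} Consider the even functions
\[
q_{\xi\xi'}(u)=\hat u(\xi)\hat u(\xi'),\qquad\xi,\xi'\in\Lambda .
\]
Multiplication by $q_{\xi\xi'}$ shifts the spectrum by $\xi+\xi'$, a vector of length at most $2B$. For an operator $X$, let $X^{(j)}$ denote any $j$-fold commutator $[q_1,[\dots,[q_j,X]]]$ with such functions. We claim that for $j\le2N'$ and $g\in H^s$, the function $U^{(j)}g$ has spectrum in $I_\la$, and
\begin{equation}\label{eq-com}
\|U^{(j)}g\|_{H^s}+t^{1/2}\|U^{(j)}g\|_{L^2(\mu)}\le C\la^{-j}\|g\|_{H^s}.
\end{equation}

The training set enters only through $M$, and $[q,M]=0$. Therefore
\[
[q,Q_p]=-p\,Q_p[q,A]Q_p .
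\]
By the Leibniz rule, $(Q_pA\tilde\Delta)^{(j)}$ is a sum of boundedly many terms
\begin{equation}\label{eq-term}
\pm\,Q_p\,(pA^{(j_1)}Q_p)\cdots(pA^{(j_l)}Q_p)\,A^{(j')}\tilde\Delta^{(j'')},\qquad j_1+\dots+j_l+j'+j''=j .
\end{equation}
The operator $\tilde\Delta^{(j'')}$ is a product of $j''$ functions $q$ and a multiplier whose symbol is a finite difference of order $j''$ of $\tilde\psi(\cdot/\la)$. Its norm on $H^s$ is thus $O(\la^{-j''})$.

Now apply \eqref{eq-term} to $g$ from right to left. Since $A$ and $Q_p$ commute with the action, each intermediate result has spectrum within $4Bj\le\la/10$ of the annulus $\la/4\le|\zeta|\le4\la$, hence in $I_\la$. The functions $q$ commute with $\Pi_\pm$, and each commutator with $q$ lowers the order of $A_\pm$ by one. So for $h$ with spectrum in $I_\la$, \eqref{eq-b1} gives
\[
\|A^{(i)}h\|_{H^{-s}}\le C\|h\|_{H^{s-i}}\le C\la^{-i}\|h\|_{H^s}.
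\]
Each $pQ_p:H^{-s}\to H^s$ is bounded by \eqref{eq-res}. It follows that \eqref{eq-term} has norm at most $C\la^{-j}|p|^{-1}$ into $H^s$, and at most $C\la^{-j}|p|^{-1/2}$ into $L^2(\mu)$. Integration in \eqref{eq-U} proves \eqref{eq-com}.

\emph{Step 3: localization.} Write $G=w^{N'}g$. Since $|\nabla^jw|\le C_j\la^jw$, we have $|\nabla^jg|\le C\la^jw^{-d}$ for $j\le\lceil s\rceil$. Integration and interpolation give
\begin{equation}\label{eq-g}
\|g\|_{H^s}\le C\la^{s-d/2}=C\la^{\beta/2-1}.
\end{equation}
Put $Y_{\xi\xi'}=\la(q_{\xi\xi'}-q_{\xi\xi'}(u_0))$. By Parseval's identity,
\[
w=1+\sum_{\xi,\xi'\in\Lambda}Y_{\xi\xi'}Y_{-\xi,-\xi'}.
\]
Using $XY=YX-\la[q,X]$, we move these factors to the left in $E=Uw^{N'}g$. This expresses $E$ as a sum of boundedly many terms
\[
\pm\,Y_1\cdots Y_l\,\la^jU^{(j)}g,\qquad l+j\le2N'.
\]
For $\|u-u_0\|\le1/\la$ we have $|Y|\le C$ and $|\nabla Y|\le C\la$. The pointwise estimate now follows from \eqref{eq-b3}, \eqref{eq-com} and \eqref{eq-g}. The integral estimate follows from \eqref{eq-com} and \eqref{eq-g}.
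\end{proof}

%%%%%%%%%%%%%%%%%%%
\section{The stable reconstruction}\label{sec-stab}
Since $k$ and $\mu$ are invariant, $\Delta_\la$ commutes with the integral operator in \eqref{eq-flow2}. Each $F_\la^*$ is smooth and even, so it lies in $\mch$. Hence
\[
\Delta_\la F_t=F_\la^*-E_\la,\qquad E_\la=e^{-tS}F_\la^* .
\]
For all $u_0\in\mcu$, Lemma \ref{lm-tar} and Theorem \ref{thm-loc} give
\begin{gather}
|E_\la(u_0)|+\la^{-1}|\nabla E_\la(u_0)|\le C\omega_\la(u_0),\label{eq-E1}\\
\int_{\|u-u_0\|\le1/\la}|E_\la|^2d\mu\le C\,t^{-1}\la^{\beta-2}\omega_\la(u_0)^2.\label{eq-E2}
\end{gather}
Fix $0<\eps_0\le1/4$ so small that $\|u\|\ge c$ and $u/\|u\|\in\mcu$ whenever $u\in V$ and $\|u-Pf_z\|\le\eps_0$ for some $z\in Z_0$.

\subsection{The robustness}

\begin{theorem}\label{thm-rob}
Assume (D1), (D2) and $B\ge B_0$. Let $z\in Z_0$, and let $u,v\in V$ lie within $\eps_0$ of $Pf_z$. For every training set $\nu$, the limit $\mcn_\infty u=\lim_{t\to\infty}\mcn_tu$ exists in $L^2$. For $0<t\le\infty$ and $a>1/2$,
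\[
\|\mcn_tu-\mcn_tv\|_{L^2}\le C\|u-v\|^{1/2},\qquad\|\mcn_tu-\mcn_tv\|_{H^{-a}}\le C_a\|u-v\| .
\]
For $a=1/2$, the second estimate holds with the extra factor $\big|\log\|u-v\|\big|^{1/2}$. The constants are independent of $\nu$, $t$ and $z$.
\end{theorem}
\begin{proof}
By homogeneity, Lemma \ref{lm-tar} and \eqref{eq-E1},
\begin{equation}\label{eq-pt}
|\Delta_\la\mcn_tu(x)|+\la^{-1}|\nabla_u\Delta_\la\mcn_tu(x)|\le C\omega_\la(\tau_xu/\|u\|).
\end{equation}
By \eqref{eq-om}, the right side has $L^2$ norm $O(\la^{-1/2})$, which is summable over dyadic $\la$. Each $\Delta_\la F_t$ converges in $\mch$ as $t\to\infty$, so $\mcn_tu$ converges in $L^2$. Integrating \eqref{eq-pt} along the segment from $u$ to $v$, we get
\[
\|\Delta_\la(\mcn_tu-\mcn_tv)\|\le C\la^{-1/2}\min\{1,\la\|u-v\|\}.
\]
It remains to sum the squares with the weights $1$ and $\la^{-2a}$.
\end{proof}

\subsection{The test error}
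Define the worst-case error at noise level $\eps$ by
\[
\mathcal E_t(z,\eps)=\sup_{\eta\in V,\ \|\eta\|\le\eps}\|\mcn_t(Pf_z+\eta)-f_z\|^2,
\]
and recall $r_t(z)$ from \eqref{eq-r}.

\begin{theorem}\label{thm-main}
Assume (D1), (D2) and $B\ge B_0$. There are $c,C>0$ such that the following hold for every finite measure $\nu$ on $Z_0$ and all $0<t\le\infty$, $z\in Z_0$ and $0\le\eps\le\eps_0$.
\begin{enumerate}
\item $\mathcal E_t(z,\eps)\le C(\eps+r_t(z))$.
\item If $\eta\in V$ and $\|\eta\|\le\eps$, then for almost every $x$ with $\dist(x,\Sigma_z)>C\eps$,
\[
|\mcn_t(Pf_z+\eta)(x)-f_z(x)|\le C\,\frac{\eps+r_t(z)}{\dist(x,\Sigma_z)} .
\]
\item If (D3) also holds, then $\mathcal E_t(z,\eps)\ge c(\eps+r_t(z))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\omega(x)=\omega_\la(\iota(x,z))=(1+\la\dist(x,\Sigma_z))^{-2}$.

\emph{The upper bounds.} We first show that
\begin{equation}\label{eq-acc}
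|E_\la(\iota(x,z))|\le C\min\{1,\la r_t(z)\}\,\omega(x).
\end{equation}
By \eqref{eq-E1}, we may assume that $\la r_t(z)<c_0$ for a small constant $c_0<1$. Take $r_t(z)<r<c_0/\la$ and $D=D(z,r)\cap Z_0$. Then $\nu(D)>0$ and $t\nu(D)\ge r^{-\beta}$. Average the residual over these samples:
\[
g(x)=\frac1{\nu(D)}\int_DE_\la(\iota(x,z'))\,d\nu(z').
\]
For small $c_0$, the points $\iota(x',z')$ with $|x'-x|\le c_0/\la$ and $z'\in D$ lie within $1/\la$ of $\iota(x,z)$, and are joined to it by geodesics in $\mcu$. So \eqref{eq-E1} and \eqref{eq-om} give
\[
|g(x)-E_\la(\iota(x,z))|\le C\la r\,\omega(x).
\]
The Cauchy--Schwarz inequality and \eqref{eq-E2} give, for every $x$,
\[
\la^2\int_{|x'-x|\le c_0/\la}|g(x')|^2dx'\le\frac{C\la^\beta}{t\nu(D)}\,\omega(x)^2\le C(\la r)^\beta\omega(x)^2 .
\]
The frequencies of $g$ are at most $2\la$, so $g=\phi*g$ with $|\phi(y)|\le C\la^2(1+\la|y|)^{-5}$. Cover $\T^2$ by disks of radius $c_0/\la$ with bounded overlap, and use $\omega(x')\le(1+\la|x-x'|)^2\omega(x)$. This yields $|g(x)|\le C(\la r)^{\beta/2}\omega(x)$. Since $\beta\ge2$, letting $r\downarrow r_t(z)$ proves \eqref{eq-acc}.

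We have $\Delta_\la(f_z-\mcn_tPf_z)(x)=b(z)E_\la(\iota(x,z))$. By \eqref{eq-acc} and \eqref{eq-om},
\[
\|\mcn_tPf_z-f_z\|^2\le C\sum_\la\la^{-1}\min\{1,\la r_t(z)\}^2\le Cr_t(z).
\]
Together with Theorem \ref{thm-rob}, this proves (1).

For $u$ on the segment from $Pf_z$ to $Pf_z+\eta$, we have $\varrho(\tau_xu/\|u\|)\ge\dist(x,\Sigma_z)-C_1\eps$. If $\dist(x,\Sigma_z)>2C_1\eps$, then \eqref{eq-pt} and \eqref{eq-acc} give
\[
|\Delta_\la(\mcn_t(Pf_z+\eta)-f_z)(x)|\le C\la\,(\eps+r_t(z))\,(1+\la\dist(x,\Sigma_z))^{-2}.
\]
Summing over $\la$ proves (2).

\emph{The lower bound by $\eps$.} For $|y|\le c\eps$, the noise $\eta=P(\tau_yf_z-f_z)$ is admissible, and $\mcn_t(Pf_z+\eta)=\tau_y\mcn_tPf_z$. This function is within $\mathcal E_t(z,\eps)^{1/2}$ of both $f_z$ and $\tau_yf_z$. So (D3) gives $\mathcal E_t(z,\eps)\ge c\eps$.

\emph{The lower bound by $r_t(z)$.} Suppose $r=r_t(z)>0$. We show that the output has little energy at frequencies much larger than $1/r$. Choose a smooth $\phi$ on $Z$, supported in $D(z,r/2)$, equal to one on $D(z,cr)$, and with $|\nabla^j\phi|\le C_jr^{-j}$. For $\la\ge1/r$, split $F_\la^*=G_1+G_2$, where $G_1=\phi(\mathbf z)F_\la^*$ on $\mco$, extended evenly. Both pieces have spectrum in $\supp\psi_\la$, because $\mathbf z$ is invariant.

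With $u_0=\iota(x,z)$, we have $w\ge c(\la r)^2$ on $\supp G_2$. By Lemma \ref{lm-tar}, $|\nabla^jG_2|\le C_j\la^j(\la r)^{-2}\omega(x)w^2$. Theorem \ref{thm-loc} then gives
\[
|(1-e^{-tS})G_2(\iota(x,z))|\le C(\la r)^{-2}\omega(x).
\]
For finite $t$, the definition of $r$ gives $t\nu(D(z,r/2))\le(2/r)^\beta$. Since $(1-e^{-y})^2\le y$ for $y\ge0$,
\[
\|(1-e^{-tS})G_1\|_\mch^2\le t\|G_1\|_{L^2(\mu)}^2\le Cr^{-\beta}\la^{-1}.
\]
For $t=\infty$ the left side is zero, because $G_1$ vanishes $\mu$-almost everywhere. Using \eqref{eq-b2}, \eqref{eq-om} and $\beta\ge3$, we obtain $\|\Delta_\la\mcn_tPf_z\|^2\le C(\la r)^{-3}\la^{-1}$. Hence
\begin{equation}\label{eq-tail1}
\sum_{|\zeta|\ge R}|\widehat{\mcn_tPf_z}(\zeta)|^2\le C(Rr)^{-3}R^{-1},\qquad R\ge2/r .
\end{equation}
On the other hand, $\|\Delta_\la f_z\|^2\le C/\la$ and (D3) imply
\[
ch\le Ch^2R+4\sum_{|\zeta|\ge R}|\hat f_z(\zeta)|^2,\qquad 0<h\le1,\ R\ge1.
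\]
Taking $h$ to be a small multiple of $1/R$, we get
\begin{equation}\label{eq-tail2}
\sum_{|\zeta|\ge R}|\hat f_z(\zeta)|^2\ge c/R .
\end{equation}
Comparing \eqref{eq-tail1} and \eqref{eq-tail2}, with $R$ a large multiple of $1/r$, gives $\mathcal E_t(z,0)\ge cr$.
\end{proof}

Part (2) treats visible and invisible edges alike. It also excludes streaks, since an error of fixed size can occur only within $O(\eps+r_t(z))$ of a true edge. The lower bound by $\eps$ used only translation equivariance, so no equivariant map on $V$ has a better order of dependence on the noise.

For $n$ distinct samples with weights $1/n$, we have $r_t=(n/t)^{1/\beta}$ at each sample once $t$ is large. Under (D1)--(D3), the training loss in the model of \cite{WZ} therefore decays exactly like $(n/t)^{1/5}$. For random samples we obtain the whole learning curve.

\begin{corollary}\label{cor-rand}
Assume (D1)--(D3) and $B\ge B_0$. Let $\nu_0$ be a probability measure on $Z_0$ with $\nu_0(D(z,r))\asymp r^m$ for $z\in Z_0$, $r\le1$. Let $\nu$ be the empirical measure of $n$ independent samples from $\nu_0$. Then for $z\in Z_0$, $1\le t\le\infty$ and $0\le\eps\le\eps_0$,
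\[
\mathbb E\,\mathcal E_t(z,\eps)\asymp\eps+n^{-1/m}+t^{-1/(m+\beta)},
\]
with constants that also depend on $\nu_0$.
\end{corollary}
\begin{proof}
Put $h=n^{-1/m}+t^{-1/(m+\beta)}$ and $D=D(z,r)$. If $Ch\le r<1$, then $r_t(z)>r$ forces $\nu(D)\le\nu_0(D)/2$. By Chernoff's inequality this has probability at most $e^{-cnr^m}$. Hence $\mathbb E\,r_t(z)\le Ch$.

Conversely, $r_t(z)<r\le1$ forces $\nu(D)\ge1/\min\{n,tr^\beta\}$. By Markov's inequality this has probability at most $Cr^m\min\{n,tr^\beta\}$, which is less than $1/2$ for $r=ch$. Hence $\mathbb E\,r_t(z)\ge ch/2$, and Theorem \ref{thm-main} applies.
\end{proof}

\subsection{Further discussions}
In this subsection $L=1$ and only the last layer is trained, as in \cite{WZ}. We first allow finite width and noisy training inputs. The resulting bound is not uniform in time, so here we do rely on early stopping.

\begin{proposition}\label{pr-width}
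Let $\mcn_t^W$ be the network \eqref{eq-net}, trained with weights $1/n$ on the pairs $(Pf_{z_j}+\eta_j,f_{z_j})$, where $z_j\in Z_0$, $\eta_j\in V$ and $\|\eta_j\|\le\eps_1\le1$. Let $\mcn_t$ correspond to $\nu=n^{-1}\sum_j\delta_{z_j}$. For $1\le t<\infty$,
\[
\mathbb E\sup_{z\in Z_0,\ \|\eta\|\le1}\|(\mcn_t^W-\mcn_t)(Pf_z+\eta)\|_{L^\infty}\le Ct^2(W^{-1/2}+\eps_1),
\]
where the expectation is over the filters.
\end{proposition}
\begin{proof}
Let $e_W$ be the supremum of $|k_W-k|$ on a fixed large ball. Each summand of $k_W$ is Lipschitz there with constant $C\|K_i\|^2$. The maximal inequality for parametric classes \cite[Example 19.7, Corollary 19.35]{vdV} gives $\mathbb E\,e_W\le CW^{-1/2}$.

Give $\T^2\times\{1,\dots,n\}$ its uniform probability measure, and let $y(x,j)=f_{z_j}(x)$. Each of the two flows has the form
\[
F_t(u)=\int_0^t\langle k_u,e^{-t'T}y\rangle\,dt' .
\]
Here $T\ge0$ is the Gram operator of the translated training inputs, and $k_u$ lists their kernel values against $u$. Since $k$ is locally Lipschitz, the two versions of $T$, and of $k_u$, differ in norm by at most $e_W+C\eps_1$. By Duhamel's formula, the two semigroups differ by at most $t'(e_W+C\eps_1)$. Integration in $t'$ gives the claim.
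\end{proof}

Next we show that weight sharing cannot be dropped. Consider the fully connected network $W^{-1/2}\sum_ia_i\sigma(\langle K_i,u\rangle)$, whose trained weights $a_i$ are images. At infinite width and time, it is the minimum norm interpolant of the training pairs for the same kernel $k$. Let $z(h)$, $h\ge0$, be a smooth curve in $Z_0$ with $z'(0)\ne0$ along which an edge moves, in the sense that $\|f_{z(h)}-f_{z(0)}\|/h\to\infty$ as $h\to0$. Disks of varying radius are an example.

\begin{proposition}\label{pr-fc}
Let $\mcn^h$ be the fully connected interpolant of the two samples $z(0)$ and $z(h)$. For every sufficiently small $\eps>0$, we have $\|\mcn^hPf_{z(\eps)}\|\to\infty$ as $h\to0$.
\end{proposition}
\begin{proof}
Put $g_h=Pf_{z(h)}$, and regard $\Phi(h)=\sigma(\langle K,g_h\rangle)$ as a square integrable function of the Gaussian filter $K$. By dominated convergence, $\Phi'(0)=\sigma'(\langle K,g_0\rangle)\langle K,g_0'\rangle$. The vectors $g_0,g_0'$ are linearly independent by Lemma \ref{lm-emb}, hence so are $\Phi(0),\Phi'(0)$.

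Write the orthogonal projection of $\Phi(\eps)$ onto the span of $\Phi(0),\Phi(h)$ as $a_h\Phi(0)+b_h(\Phi(h)-\Phi(0))/h$. Then
\[
\mcn^hg_\eps=a_hf_{z(0)}+b_h\,(f_{z(h)}-f_{z(0)})/h .
\]
As $h\to0$, the pair $(a_h,b_h)$ tends to the coefficients of the projection onto the span of $\Phi(0),\Phi'(0)$. So $\lim b_h=\eps+o(\eps)$, which is nonzero for small $\eps$, and the norm diverges.
\end{proof}

For the same two samples, with $h\le\eps$, the fully trained convolutional network has squared error $O(\eps)$ on $f_{z(\eps)}$ by Theorem \ref{thm-main}.

Finally, the kink of the activation is needed for the power laws. Suppose that $\sigma$ is smooth, with all derivatives of polynomial growth, and that $\nu$ is a probability measure. The infinitely wide network is $\mcn_tu=\mathbb E[a_t(K)\sigma(K*u)]$, and the energy identity of the gradient flow gives $\mathbb E\,a_t^2\le Ct$. Hence $\|\mcn_tPf_z\|_{H^j}^2\le C_jt$ for every $j\ge1$. Under (D3), we can apply \eqref{eq-tail2} with $R$ a large multiple of $t^{1/(2j-1)}$. This gives
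\[
\|\mcn_tPf_z-f_z\|^2\ge c_j\,t^{-1/(2j-1)},\qquad t\ge1 .
\]
So in this regime a smooth activation learns an edge more slowly than any power of $t$.

%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec-conclude}
For infinitely wide convolutional ReLU networks with a sufficiently large fixed band limit, gradient flow itself produces a stable reconstruction of the invisible singularities of a nondegenerate finite-dimensional image family. With noise-free training data, the squared test error is comparable to the noise level plus the radius $r_t(z)$. Neither longer training nor badly placed samples can destroy the robustness. The reason is that weight sharing localizes training at each output frequency. The lower bound $n^{-1/m}$ also shows a limitation: the number of samples these networks need to reach a small error grows like its $(-m)$th power. Good performance on richer data sets would have to come from features outside this model, such as small filters or learned features.

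\begin{thebibliography}{99}
\bibitem{AAS} G. S. Alberti, \'A. Arroyo, M. Santacesaria. \emph{Inverse problems on low-dimensional manifolds.} Nonlinearity 36 (2023), 734--808.
\bibitem{ARP} V. Antun, F. Renna, C. Poon, B. Adcock, A. C. Hansen. \emph{On instabilities of deep learning in image reconstruction and the potential costs of AI.} Proc. Natl. Acad. Sci. USA 117 (2020), 30088--30095.
\bibitem{Bea} R. Beals. \emph{Characterization of pseudodifferential operators and applications.} Duke Math. J. 44 (1977), 45--57.
\bibitem{BB} A. Bietti, F. Bach. \emph{Deep equals shallow for ReLU networks in kernel regimes.} ICLR 2021, arXiv:2009.14397.
\bibitem{BKL} T. Bubba, G. Kutyniok, M. Lassas, M. M\"arz, W. Samek, S. Siltanen, V. Srinivasan. \emph{Learning the invisible: a hybrid deep learning-shearlet framework for limited angle computed tomography.} Inverse Problems 35 (2019), 064002.
\bibitem{BGR} T. Bubba, M. Galinier, M. Lassas, M. Prato, L. Ratti, S. Siltanen. \emph{Deep neural networks for inverse problems with pseudodifferential operators: an application to limited-angle tomography.} SIAM J. Imaging Sci. 14 (2021), 470--505.
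\bibitem{BFQ} N. Buskulic, J. Fadili, Y. Qu\'eau. \emph{Convergence and recovery guarantees of unsupervised neural networks for inverse problems.} arXiv:2309.12128.
\bibitem{CT} J. M. Combes, L. Thomas. \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators.} Comm. Math. Phys. 34 (1973), 251--270.
\bibitem{Dav} M. Davison. \emph{The ill-conditioned nature of the limited angle tomography problem.} SIAM J. Appl. Math. 43 (1983), 428--448.
\bibitem{FQ} J. Frikel, E. T. Quinto. \emph{Characterization and reduction of artifacts in limited angle tomography.} Inverse Problems 29 (2013), 125007.
\bibitem{GMM} M. Genzel, J. Macdonald, M. M\"arz. \emph{Solving inverse problems with deep neural networks -- robustness included?} IEEE Trans. Pattern Anal. Mach. Intell. 45 (2023), 1119--1134.
\bibitem{HNW} T. Hangelbroek, F. J. Narcowich, J. D. Ward. \emph{Kernel approximation on manifolds I: bounding the Lebesgue constant.} SIAM J. Math. Anal. 42 (2010), 1732--1760.
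\bibitem{Hou} Y. Hou. \emph{Adversarial robustness of NTK neural networks.} arXiv:2604.25965.
\bibitem{Hua} Y. Huang, T. W\"urfl, K. Breininger, L. Liu, G. Lauritsch, A. Maier. \emph{Some investigations on robustness of deep learning in limited angle tomography.} MICCAI 2018, 145--153.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler. \emph{Neural tangent kernel: convergence and generalization in neural networks.} Advances in Neural Information Processing Systems 31 (2018).
\bibitem{LP} A. F. Lerma Pineda, P. C. Petersen. \emph{Deep neural networks can stably solve high-dimensional, noisy, non-linear inverse problems.} arXiv:2206.00934.
\bibitem{Nat} F. Natterer. \emph{The Mathematics of Computerized Tomography.} SIAM, 2001.
\bibitem{Qui} E. T. Quinto. \emph{Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$.} SIAM J. Math. Anal. 24 (1993), 1215--1225.
\bibitem{Tay} M. E. Taylor. \emph{Partial Differential Equations II.} Second edition, Springer, 2011.
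\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics.} Cambridge University Press, 1998.
\bibitem{WZ} Y. Wang, Y. Zhong. \emph{Robustness of data-driven approaches in limited angle tomography.} arXiv:2403.11350.
\end{thebibliography}

\end{document}
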